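# Understanding and Eliminating Attack Propagation in Robust Neural Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Neural Probabilistic Circuits (RNPCs) correct attacked attributes by exploiting the Hamming distance between classes. That distance requires dependent attributes, and dependence also lets an attack on one attribute spread to the others. We ask whether the first effect can be had without the second. It can, and for two-layer ReLU recognizers with weight decay $\lambda$ and Gaussian input noise of level $\sigma$ we determine how much independence is needed. Suppose that every $t$ attributes are independent, where

$$t=\frac{2\log(1/\lambda)}{\log(1+2\sigma^2)}+O_\sigma\big(\log\log(1/\lambda)\big).$$

Then minimizing the population objective drives every weight on another attribute's pixels to zero, even when those pixels are the better predictor. The leading constant is optimal, and the threshold does not depend on the number of attributes or the image size. Consequently, $\Theta(r+\log(1/\lambda))$ attributes are necessary and sufficient for radius $r$ without propagation, and the resulting RNPC has a robustness guarantee in input space. We also eliminate propagation for smooth networks of any depth.

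## 1 Introduction

Concept bottleneck models [2] first predict interpretable attributes and then infer a class from them. Neural probabilistic circuits [3] perform the second step with a probabilistic circuit. Chen and Zhao [1] make this step robust: their RNPC credits each class with all predicted mass within Hamming radius $r$ of its valid attribute combinations. It is designed to survive attacks on up to $r$ attributes.

They also report a failure of this design, which they call *attack propagation*. On traffic signs, attacking one attribute damages the predictions of the others, and the radius is exceeded. They attribute this to spurious correlations and reduce it by adversarial training.

However, such correlations cannot simply be removed from the data. If all attribute combinations occur, the radius is zero. The redundancy that lets an RNPC repair an attribute also rewards that attribute's recognizer for looking at the others. This raises a question: *can a dataset have a large radius without teaching its recognizers to propagate attacks?*

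In this paper, we show that the two effects are governed by different parameters. Correction depends on the distance between classes. Propagation depends on how many attributes must be viewed together before any dependence appears. For a linear code these are the distance and the dual distance, and both can be large.

We make three contributions. **1)** We find the sharp order of independence that eliminates propagation in two-layer ReLU recognizers. Earlier exact feature-selection results assume that the discarded inputs are independent of the retained ones, or are harder to separate. We need neither assumption. **2)** We extend the elimination to smooth networks of depth $L$ and any width. For softplus networks with $L\ge3$, the required order is $\lambda^{-\Theta(L)}$. **3)** We determine, up to constants, how many attributes a propagation-free RNPC needs, and we bound its adversarial error. Proofs are in Appendix A.

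## 2 Preliminaries

### 2.1 Robust neural probabilistic circuits

Let $A=(A_1,\dots,A_K)\in[q]^K$ be the attributes, with $q\ge2$, and let $V$ be the support of $A$. The class $Y$ is a function of $A$ and partitions $V$ into sets $V_y$. Let $d_{\min}$ be the least Hamming distance between nodes of different classes. The *radius* is $r=\lfloor(d_{\min}-1)/2\rfloor$, and $\mathcal N(y,r)$ is the set of nodes within distance $r$ of $V_y$. These neighborhoods are disjoint.

Each attribute has its own recognizer, and the product of their outputs is $\mathbb P_\theta(\cdot\mid x)$. Given a circuit $\mathbb P_w$, the RNPC prediction $\hat\Phi(\cdot\mid x)$ is the normalization of

$$\Phi(y\mid x)=\sum_{\tilde y}\mathbb P_\theta\big(\mathcal N(\tilde y,r)\mid x\big)\sum_{a\in V_{\tilde y}}\mathbb P_w(y\mid a).$$

### 2.2 Data and training

**Assumption 2.1 (Concatenated images).** The input consists of blocks $X_k=M_k+\sigma Z_k$, for $k\in[K]$. Given $A$, the images $M_k$ are independent, and $M_k$ has a law $Q_{k,A_k}$ on a Euclidean unit ball. The $Z_k$ are standard Gaussian vectors, independent of everything else.

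We assume this throughout, and call the laws $Q_{k,a}$ *renderings*. The model combines the MNIST-Add construction of [1] with the input noise used there for differential privacy.

Recognizer $k$ is a fully connected network $f_\theta$ that reads all of $X$. With $\mathcal L$ the softmax cross-entropy, its objective is

$$J_k(\theta)=\mathbb E\,\mathcal L(f_\theta(X),A_k)+\frac\lambda2\sum_i\|W_i\|_F^2,\qquad\lambda>0.$$

The $W_i$ are the weight matrices, and biases are not penalized. Except in Theorem 3.6, $\theta$ ranges over two-layer ReLU networks of all finite widths. Let $J_k^*=\inf J_k$, and call $\theta$ *$\tau$-optimal* if $J_k(\theta)\le J_k^*+\tau$.

### 2.3 Threat model

Write $X_{-k}$ for the blocks other than $k$, and $W_{-k}$ for the columns of $W_1$ that read them. A recognizer is *local* if $W_{-k}=0$. Let $J_k^{\rm loc}$ be the infimum of $J_k$ over local networks.

The attacker of [1] maximizes the loss on $m$ chosen attributes. If all recognizers are local, its gradient vanishes outside the corresponding blocks. An $\ell_2$ or $\ell_\infty$ PGD attack started at the clean input therefore leaves every other prediction unchanged. Our guarantee covers all perturbations of Euclidean norm at most $\ell$ supported on $m$ blocks, which may be chosen after seeing $X$.

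## 3 Understanding attack propagation

**Definition 3.1.** The attributes have *strength* $t$ if every set of at most $t$ of them is mutually independent.

**Definition 3.2.** Attribute $k$ is *shielded* if every network satisfies

$$J_k(\theta)\ge J_k^{\rm loc}+\frac\lambda4\|W_{-k}\|_F^2 .$$

It is *exposed* if $J_k^*<J_k^{\rm loc}$.

For a shielded attribute, every minimizer is exactly local, and every $\tau$-optimal network has $\|W_{-k}\|_F^2\le4\tau/\lambda$. To interpret exposure, let $X'$ be an independent copy of $X$ and define

$$\Delta(\theta)=\mathbb E\,\mathcal L(f_\theta(X_k,X'_{-k}),A_k)-\mathbb E\,\mathcal L(f_\theta(X),A_k).$$

Absorbing a fixed value of $X'_{-k}$ into the biases gives a local network, so

$$J_k^{\rm loc}\le J_k(\theta)+\Delta(\theta)-\frac\lambda2\|W_{-k}\|_F^2.\tag{1}$$

For an exposed attribute, replacing only the *other* blocks thus raises the loss of every $\tau$-optimal recognizer by at least $J_k^{\rm loc}-J_k^*-\tau$.

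**Theorem 3.3 (Sharp threshold for propagation).** Let $\sigma>0$ and $\rho=1/(1+2\sigma^2)$. There are constants $c_\sigma,C_\sigma>0$, depending only on $\sigma$, such that for every $t\ge5$:

- **(a)** If the attributes have strength $t$ and $\lambda\ge C_\sigma t^4\rho^{t/2}$, then every attribute is shielded.
- **(b)** There is a law of strength $t$, with $M_k=A_k\in\{\pm1\}$, for which an attribute is exposed whenever $\lambda\le c_\sigma t^{-2}\rho^{t/2}$.

Taking logarithms shows that, as $\lambda\to0$, the least strength guaranteeing shielding is the quantity in the abstract. Part (a) places no restriction on $K$, $q$, the block dimensions or the renderings. Part (b) concerns a worst-case law. The next theorem applies to any law that omits a combination.

**Theorem 3.4 (Missing combinations cause propagation).** Let $\sigma>0$. Suppose that each attribute is uniform and that all blocks share linearly independent renderings $Q_1,\dots,Q_q$. There is $C>1$, depending only on $\sigma$ and the renderings, with the following property. If an assignment to some $s$ attributes has probability zero, then one of these attributes is exposed whenever $\lambda\le C^{-s}$.

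The uniform law on a linear code of dual distance $d^\perp$ has strength $d^\perp-1$ [17]. A parity check of minimum weight forbids an assignment to $d^\perp$ coordinates. Combining the two theorems gives the following.

**Corollary 3.5 (Linear codes).** In the setting of Theorem 3.4, let $A$ be uniform on a proper linear code in $\mathbb F_q^K$ with $d^\perp\ge6$. All attributes are shielded if $\lambda\ge C_\sigma(d^\perp)^4\rho^{(d^\perp-1)/2}$. Some attribute is exposed if $\lambda\le C^{-d^\perp}$.

Thus the critical weight decay of every linear code with large dual distance is $e^{-\Theta(d^\perp)}$, whatever its length and minimum distance.

Finite strength also suffices for deep recognizers, even without input noise.

**Theorem 3.6 (Deep recognizers).** Let $0\le\sigma\le1$ and $\lambda\le1$. Consider networks with $L\ge2$ weight layers, any fixed widths, and an activation $\phi\in C^3$ with $|\phi'|,|\phi''|,|\phi'''|\le1$.

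- **(a)** For an absolute constant $C$, strength $t\ge(C\log q/\lambda)^{30L}$ shields every attribute.
- **(b)** Let $\phi$ be softplus, $L\ge3$ and $2\le t\le\frac13(5L\lambda)^{-(L-2)/4}$. If the hidden widths are at least $t$, some binary instance with $\sigma=0$ and strength $t$ has an exposed attribute.

For softplus networks, fixed $L\ge3$ and $\lambda\to0$, the worst-case order of independence is therefore $\lambda^{-\Theta(L)}$.

## 4 Eliminating attack propagation

We now return to the question in the introduction, using two-layer ReLU recognizers.

**Theorem 4.1 (Number of attributes).** Fix a prime power $q$, a noise level $\sigma>0$, and renderings as in Theorem 3.4. For $r\ge1$ and $\lambda\le1/2$, consider laws with uniform marginals, at least two classes, radius at least $r$, and no exposed attribute. The least possible number of attributes is

$$K=\Theta\big(r+\log(1/\lambda)\big),$$

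and every such law has $|V|\ge\lambda^{-\Omega(1)}$. This order of $K$ is attained by linear codes with $|V|=q^{K/2}$, distance at least $K/10$, and all attributes shielded.

Avoiding propagation thus requires only an additive logarithmic term in the order of $K$. When $r=O(\log(1/\lambda))$, a number of attribute combinations polynomial in $1/\lambda$ is necessary and sufficient.

**Theorem 4.2 (Adversarial robustness of trained RNPCs).** Assume the hypotheses of Theorem 3.3(a). Suppose that the sets $V_y$ have equal size and that the circuit is exact on $V$. Let each recognizer be $\tau$-optimal, with $\tau\le1$, and satisfy

$$\mathbb E\big[1-\mathbb P_{\theta_k}(a\mid X)\,\big|\,A_k=a\big]\le\eta\quad\text{for every value }a\text{ of }A_k.$$

If $m+\eta K\le r$, then over the perturbations of Section 2.3,

$$\mathbb E\sup_{\tilde X}\big(1-\hat\Phi(Y\mid\tilde X)\big)\le e^{-2(r-m-\eta K)^2/K}+K\beta\big(\ell+2\sqrt{1+\sigma^2}\big),$$

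where $\beta=\sqrt{8\tau(1+\log q)}/\lambda$.

The attack budget $\ell$ appears only in the term that vanishes with $\tau$. For example, take the codes of Theorem 4.1 with $\eta\le0.01$ and $m\le K/50$. As $\tau\to0$, the bound becomes $e^{-\Omega(K)}$ at every fixed budget.

In this example, the other blocks determine $A_k$ with exponentially small error, while noise keeps the error from block $k$ bounded away from zero. Weight decay nevertheless discards the more informative input, and the RNPC recovers the information at inference.

## 5 Related work

**Locality of concept predictors.** Chen and Zhao [1] identify attack propagation empirically. Raman et al. [4] measure violations of locality, study their relation to dataset construction, and find that more concept combinations help. Theorems 3.3 and 3.4 quantify which combinations are needed in our model.

**Exact feature selection.** Jordan et al. [5] and Y. Chen et al. [6] show that kernel methods discard nuisance variables independent of the signal. Mousavi-Hosseini et al. [7] obtain a related result for two-layer networks with weight decay and Gaussian inputs. In our setting, full independence is the case $\Delta=0$ of (1), and it forces radius zero. Morwani et al. [8] prove that max-margin networks can ignore predictive coordinates, provided one coordinate is linearly separable and the rest are not. Here all blocks may be identically distributed, and none is separable. We are not aware of an earlier locality threshold under limited independence.

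**Error-correcting outputs.** Dietterich and Bakiri [9] recommend codes with separated rows and uncorrelated columns. Our results give a higher-order, quantitative form of the second recommendation. Liu et al. [10] certify output codes from certificates for individual bits, whereas we study which inputs training makes each recognizer use.

**Proof techniques.** Combining bounded independence with noise is a theme of Haramaty et al. [11]. Moment comparison of Gaussian mixtures is developed in [14, 15], and [16] gives a sharp exponential rate for recovering a mixture from its moments. Lemma A.1 is a statement of this kind, and we claim no priority for it. Our worst-case law resembles the moment-matching constructions of [20]. We also use Maurey sampling as in [13], Fourier mollification [12], and the rescaling identity for ReLU weight decay [18].

## 6 Discussion

**Scope.** Our results concern near-minimizers of the population objective. Sampling error, limited width and optimization error enter Theorem 4.2 through $\tau$. We do not analyze SGD or report experiments. The attributes occupy disjoint blocks, although the learner is not told where they are. An attacker who alters every block is outside the guarantee.

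**Dataset design.** Apart from label noise, each attribute in MNIST-Add3 and MNIST-Add5 of [1] is a relabeling of every other. These datasets have the largest possible distance and only strength one. Our results suggest controlling both quantities. The worst-case strength is, however, large at low noise, where its leading term is about $\log(1/\lambda)/\sigma^2$.

**Open cases.** Theorem 3.6(b) uses noiseless inputs, so the threshold for deep networks at fixed $\sigma>0$ remains open. So does exact shielding for deep ReLU networks.

## 7 Conclusions

The redundancy an RNPC needs does not have to cause attack propagation. For two-layer ReLU recognizers on noisy inputs, independence of logarithmic order removes propagation, and we have found the optimal leading constant. Codes with large distance and large dual distance provide both this independence and a large radius.

## A Theoretical results with omitted proofs

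Vector norms are Euclidean unless marked otherwise. We use three standard facts.

**(F1)** As a function of the logits, $\mathcal L$ is convex and $\sqrt2$-Lipschitz. Its Hessian is at most $I$, and its third derivative is bounded by an absolute constant.

**(F2)** If $\mathbb Ee^{sT}\le e^{\nu s^2/2}$ for all real $s$, then $\mathbb ET^{2n}\le2(2n\nu/e)^n$. We call such a variable $\nu$-subgaussian.

**(F3)** Under strength $t$, the moments of $M_{-k}$ of order at most $t-1$ equal their values under fully independent attributes with the same marginals. This remains true conditionally on $(X_k,A_k)$. Under full independence, Hoeffding's lemma shows that every centered unit linear form in $M_{-k}$ is $1$-subgaussian.

### A.1 Sufficient strength

**Lemma A.1 (Moment comparison).** Let $n\ge2$. Suppose that $T$ and $T'$ share their moments up to order $2n$ with a $1$-subgaussian variable $T_0$. For an independent standard normal $Z$, put

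$$D(s)=\mathbb E(s+T+\sigma Z)_+-\mathbb E(s+T'+\sigma Z)_+.$$

Then $\|D\|_\infty+\|D\|_1\le C_\sigma n^4\rho^n$.

*Proof.* Let $h_j$ be the orthonormal Hermite polynomials for the standard Gaussian. For real $u,y$ and $0<b<1$, Mehler's formula gives

$$\sum_{j\ge0}b^j|h_j(u+\mathrm iy)|^2=\frac1{\sqrt{1-b^2}}\exp\Big(\frac{bu^2}{1+b}\Big)\exp\Big(\frac{by^2}{1-b}\Big).\tag{2}$$

**First**, we derive two bounds on $h_n$. For $0\le s<1$ we have $\mathbb Ee^{sT_0^2/2}=\mathbb Ee^{\sqrt sZT_0}\le(1-s)^{-1/2}$. Hence (2) gives $\sum_jb^j\mathbb Eh_j(T_0)^2\le1/(1-b)$. Taking $b=n/(n+1)$ yields

$$\mathbb Eh_n(T)^2=\mathbb Eh_n(T')^2\le e(n+1).\tag{3}$$

The right side of (2) is the product of $\sum_jb^jh_j(u)^2$ and $\exp(by^2/(1-b))$. Both series have nonnegative coefficients, and the first has constant term one. Comparing coefficients of $b^n$ gives

$$|h_n(u+\mathrm iy)|^2\ge\binom{n-1}{j-1}\frac{y^{2j}}{j!}\qquad(1\le j\le n).$$

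By the binomial theorem, some $j$ satisfies $\binom{n-1}{j-1}(2\sigma^2)^{j-1}\ge\rho^{1-n}/n$. Set $y=\sigma\sqrt{2j}$. Since $j!\le e\sqrt j\,(j/e)^j$,

$$y\,e^{-y^2/(2\sigma^2)}\inf_u|h_n(u\pm\mathrm iy)|^2\ge c_\sigma\rho^{-n}/n.\tag{4}$$

**Next**, we compare densities. Fix $s$, and let $g(z)=(2\pi\sigma^2)^{-1/2}e^{-(s+z)^2/(2\sigma^2)}$, so that $D''(s)=\mathbb Eg(T)-\mathbb Eg(T')$. Let $P$ be the polynomial of degree below $2n$ that matches $g$ and $g'$ at the zeros of $h_n$. For real $x$, Hermite's remainder formula is

$$g(x)-P(x)=\frac{h_n(x)^2}{2\pi\mathrm i}\oint\frac{g(z)\,dz}{(z-x)h_n(z)^2},$$

where the contour is the boundary of the strip $|\operatorname{Im}z|\le y$. On each boundary line, $\int|g|=e^{y^2/(2\sigma^2)}$ and $|z-x|\ge y$. By (4), $|g-P|\le C_\sigma n\rho^nh_n^2$ on the real line. Since $\mathbb EP(T)=\mathbb EP(T')$, (3) gives $\|D''\|_\infty\le C_\sigma n^2\rho^n$.

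**Finally**, let $s_0=\sqrt{2n}/\rho$. By (F2), the $2n$-th moments of $T+\sigma Z$ and $T'+\sigma Z$ are at most $\rho^ns_0^{2n}$. Markov's inequality gives

$$|D'(s)|\le\rho^n(s_0/|s|)^{2n}\qquad(|s|\ge s_0).$$

The means agree, so $D(\pm\infty)=0$. Hence $|D(s)|\le\rho^ns_0(s_0/|s|)^{2n-1}$ in the same range. Integrating $D''$ twice from $-s_0$ gives $|D|\le C_\sigma n^3\rho^n$ on $[-s_0,s_0]$. Both claimed bounds follow. ∎

**Proof of Theorem 3.3(a).** Write

$$f(x)=c_0+\sum_jc_j(u_j\cdot x_k+v_j\cdot x_{-k}+b_j)_+,\qquad w_j=(u_j,v_j).$$

Neurons with $w_j=0$ may be absorbed into $c_0$. Let $\bar f(x_k)=\mathbb Ef(x_k,X'_{-k})$ and $n=\lfloor(t-1)/2\rfloor$.

**First**, we show that a neuron's gain from the other blocks is at most quadratic in $\|v\|$. Take a neuron with $v\ne0$. Given $(X_k,A_k)$, the conditional mean of its activation differs from its counterpart in $\bar f$ by

$$\|v\|\,D_{A_k}\Big(\frac{u\cdot X_k+b+v\cdot\mathbb EX_{-k}}{\|v\|}\Big).$$

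By (F3), each function $D_a$ satisfies Lemma A.1. Given $A_k=a$, the density of $u\cdot X_k$ is at most $1/(\sqrt{2\pi}\sigma\|u\|)$. The conditional mean absolute difference is therefore at most

$$\min\Big\{\|v\|\,\|D_a\|_\infty,\ \frac{\|v\|^2\|D_a\|_1}{\sqrt{2\pi}\sigma\|u\|}\Big\}\le\epsilon\frac{\|v\|^2}{\|w\|},\qquad\epsilon=C'_\sigma n^4\rho^n.$$

Here we use the first bound if $\|v\|\ge\|u\|$, and the second otherwise. Conditional Jensen's inequality and (F1) give

$$\mathbb E\mathcal L(f(X),A_k)\ge\mathbb E\mathcal L(\bar f(X_k),A_k)-\sqrt2\,\epsilon\sum_j\|c_j\|\frac{\|v_j\|^2}{\|w_j\|}.\tag{5}$$

**Next**, average $f(\cdot,X'_{-k})$ over $N$ independent draws of $X'$. This is a finite local network, and it converges to $\bar f$ in mean as $N\to\infty$. By homogeneity, a neuron with weights $(c_j/N,u_j)$ can be rescaled to have penalty $\lambda\|c_j\|\|u_j\|/N$. If $u_j=0$, it is absorbed into the bias. Thus

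$$\mathbb E\mathcal L(\bar f(X_k),A_k)+\lambda\sum_j\|c_j\|\|u_j\|\ge J_k^{\rm loc}.\tag{6}$$

**Finally**, for $C_\sigma$ large enough, the hypothesis gives $\kappa:=\sqrt2\epsilon/\lambda\le1/5$. Put $s_j=\|u_j\|+\kappa\|v_j\|^2/\|w_j\|$. By (5) and (6),

$$J_k(\theta)-J_k^{\rm loc}\ge\frac\lambda2\sum_j\big(\|c_j\|^2+\|w_j\|^2-2\|c_j\|s_j\big)\ge\frac\lambda2\sum_j\big(\|w_j\|^2-s_j^2\big).$$

Since $s_j^2\le\|u_j\|^2+(2\kappa+\kappa^2)\|v_j\|^2$, the last expression is at least $\frac\lambda4\sum_j\|v_j\|^2$. ∎

### A.2 Necessary strength

Let $\omega=\int\min_ap_a$, where $p_a$ is the density of $X_k$ given $A_k=a$. When $\sigma>0$ these densities are positive, so $\omega>0$.

**Lemma A.2 (Exposure).** Let $A_k$ be uniform, and let $S=v\cdot X_{-k}$ with $\|v\|=1$. Suppose that $\alpha,\xi,s_0>0$ satisfy

$$\max_a\big|\mathbb E[e^{\mathrm i\xi S}\mid A_k=a]-\mathbb Ee^{\mathrm i\xi S}\big|\ge\alpha,\qquad\max_a\mathbb P(|S|>s_0\mid A_k=a)\le\alpha/8.$$

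Then attribute $k$ is exposed whenever $\lambda<\omega\alpha/\big(8q\xi(1+s_0\xi)\big)$.

*Proof.* Clipping $S$ to $[-s_0,s_0]$ leaves a discrepancy of at least $\alpha/2$. The clipped exponential is a constant plus $\int(S-b)_+\,d\nu(b)$, for a complex measure $\nu$ of total variation $2\xi(1+s_0\xi)$. So for some $g=(S-b)_+$, the vector $\psi(a)=\mathbb E[g\mid A_k=a]-\mathbb Eg$ satisfies

$$\|\psi\|\ge\frac\alpha{4\xi(1+s_0\xi)}.$$

Take any local network $f$ and optimize its output bias. The optimum exists because the loss is coercive in this bias modulo constant vectors. Draw $\hat A$ from $\pi=\operatorname{softmax}f(X_k)$. Stationarity of the bias says that $\hat A$ is uniform, like $A_k$.

Let $h=(g-\mathbb Eg)\psi/\|\psi\|$, and let $e_a$ denote the standard basis vectors. Since $X_k$ and $X_{-k}$ are independent given $A_k$,

$$\mathbb E\langle e_{A_k}-\pi,h\rangle=\frac{\mathbb E[(\psi(A_k)-\psi(\hat A))\psi(A_k)]}{\|\psi\|}=\frac{\mathbb E(\psi(A_k)-\psi(\hat A))^2}{2\|\psi\|}\ge\frac{\omega\|\psi\|}{2q}.$$

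The last step bounds each density by $\min_ap_a$ and uses $\sum_a(\psi(a)-c)^2\ge\|\psi\|^2$ for all $c$.

For $\gamma>0$, adding $\gamma h$ to $f$ takes one neuron of penalty $\lambda\gamma$. By (F1), the objective falls by at least

$$\gamma\Big(\frac{\omega\|\psi\|}{2q}-\lambda\Big)-\frac{\gamma^2}2\operatorname{Var}g.$$

For small $\gamma$ this is positive and independent of $f$. Hence $J_k^*<J_k^{\rm loc}$. ∎

**Proof of Theorem 3.3(b).** Let $\Psi(x)=h_t(\sqrt2x)e^{-x^2/2}$. Cramér's inequality [19] states that $|\Psi|\le1.09$. By Rodrigues' formula, $\Psi(Z)$ is orthogonal to all polynomials in $Z$ of degree below $t$, and

$$\mathbb E\big[\Psi(Z)e^{\mathrm i\xi Z}\big]=\frac{(\mathrm i\xi)^te^{-\xi^2/4}}{\sqrt{2^{t+1}t!}}.\tag{7}$$

Let $T=N^{-1/2}\sum_{j=2}^{N+1}a_j$ for uniform signs $a_j$, with $N>t$. Let $P_N$ be the degree-$t$ orthogonal polynomial for the law of $T$ weighted by $e^{-x^2/2}$, with the leading coefficient of $h_t(\sqrt2x)$. By the central limit theorem, the moments of this weighted law converge to those of $e^{-x^2}dx/\sqrt{2\pi}$. The limiting moment matrix is nonsingular, so the coefficients of $P_N$ converge.

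Therefore $\Psi_N:=\frac12P_Ne^{-x^2/2}$ converges uniformly to $\Psi/2$. For large $N$,

$$\mu(a)=2^{-N-1}\big(1+a_1\Psi_N(T)\big)$$

is a probability law on $\{\pm1\}^{N+1}$.

This law has strength $t$. A nonempty product of coordinates omitting $a_1$ has mean zero. For $I\subseteq\{2,\dots,N+1\}$, the mean of $a_1\prod_{j\in I}a_j$ is the uniform expectation of $\Psi_N(T)\prod_{j\in I}a_j$. Symmetrizing the product gives a polynomial of degree $|I|$ in $T$, so this mean vanishes when $|I|<t$.

Take $S=N^{-1/2}\sum_{j\ge2}X_j$ and $\xi=\sqrt{2\rho t}$. By (7), as $N\to\infty$,

$$\big|\mathbb E[e^{\mathrm i\xi S}\mid A_1=1]-\mathbb Ee^{\mathrm i\xi S}\big|\longrightarrow\frac12\rho^{t/2}\sqrt{\frac{t^te^{-t}}{2\,t!}}.$$

For large $N$, the discrepancy thus exceeds $\alpha=\frac15t^{-1/4}\rho^{t/2}$. Given $A_1$, the other attributes have density at most two relative to the uniform law. The subgaussian tail bound then allows $s_0=O_\sigma(\sqrt t)$. Lemma A.2 gives exposure for $\lambda\le c_\sigma t^{-7/4}\rho^{t/2}$. ∎

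**Proof of Theorem 3.4.** Relabel the attributes so that the missing assignment is $(a_1,\dots,a_s)$. Let $k$ be the first index with

$$\mathbb P(A_k=a_k\mid A_j=a_j\text{ for }j<k)<\frac1{2q},$$

and let $E$ be the conditioning event. Then $k\ge2$ and $\mathbb P(E)\ge(2q)^{-s}$. By Bayes' rule, $\mathbb P(E\mid A_k=a_k)<\mathbb P(E)/2$.

The characteristic functions of the $q$ noisy renderings are linearly independent. Their values at some $q$ frequencies therefore form an invertible matrix. Inverting it gives trigonometric polynomials $g_a$ with $\mathbb E[g_a(X_j)\mid A_j]=\mathbf 1\{A_j=a\}$.

The product $g=\prod_{j<k}g_{a_j}(X_j)$ satisfies $\mathbb E[g\mid A]=\mathbf 1_E$. For a constant $C_1\ge1$, its coefficients have absolute sum at most $C_1^s$, and its frequencies have norm at most $C_1\sqrt s$. Some frequency $\zeta\ne0$ therefore has discrepancy at least $\alpha=\frac12(2qC_1)^{-s}$.

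The variable $S=\zeta\cdot X_{-k}/\|\zeta\|$ is the sum of a term bounded by $\sqrt s$ and an independent $N(0,\sigma^2)$ variable. Lemma A.2, with $\xi=\|\zeta\|$ and $s_0=O(\sqrt s)$, proves the claim. ∎

### A.3 Deep recognizers

**Proof of Theorem 3.6(a).** The zero network shows that $J_k^{\rm loc}\le\log q$. If $J_k(\theta)>2\log q$, then $J_k(\theta)\ge\log q+\frac12J_k(\theta)$, which gives the shielding inequality.

Otherwise, every $\|W_i\|_F$ is at most $B=\sqrt{4\log q/\lambda}\ge1$. We prove that

$$|\Delta|\le CB^Lt^{-1/6}\qquad\text{and}\qquad|\Delta|\le C(2B)^{3L}\|W_{-k}\|_F^3.\tag{8}$$

A weighted geometric mean of these bounds gives $|\Delta|\le Ct^{-1/18}(2B)^{7L/3}\|W_{-k}\|_F^2$. Under the stated condition on $t$, this is at most $\frac\lambda4\|W_{-k}\|_F^2$, and (1) finishes the proof.

To prove (8), condition on $(X_k,A_k)$ and let $x$ denote the centered other blocks. By (F3), the two laws of $x$ appearing in $\Delta$ have equal moments up to order $2n$, where $n=\lfloor(t-1)/2\rfloor$. Their unit linear forms obey (F2) with $\nu=2$ up to that order.

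**First bound.** The loss is a $\Lambda$-Lipschitz function of the second-layer preactivation $z(x)$, with $\Lambda=\sqrt2B^{L-2}$. Let $c_j$ be the columns of $W_2$ and $v_j$ the rows of $W_{-k}$. Put $P=\sum_j\|c_j\|\|v_j\|\le B^2$. We may assume $P>0$. Drawing $j$ with probability $\|c_j\|\|v_j\|/P$, we have

$$z(x)=z(0)+P\,\mathbb E_j\Big[\frac{c_j}{\|c_j\|}\,g_j\Big(\frac{v_j\cdot x}{\|v_j\|}\Big)\Big],$$

where each $g_j$ is $1$-Lipschitz and $g_j(0)=0$.

Replace $\mathbb E_j$ by an average of $N$ independent samples. Under either law, this changes the loss by at most $\Lambda P\sqrt{2/N}$ in mean. For fixed samples, the new loss is $H(U)$, where $U$ consists of $N$ unit linear forms in $x$. The function $H$ is $(\Lambda P/N)$-Lipschitz for the $\ell_1$ norm.

Fix a real Schwartz function $\chi$ with $\|\chi\|_2=1$ and Fourier support in $[-\frac12,\frac12]$. Then $\chi^2$ is a probability density. By Leibniz's rule, Cauchy–Schwarz and Plancherel, all its derivatives have $L^1$ norm at most one.

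Convolve $H$ in each coordinate with $\Omega\chi^2(\Omega\,\cdot)$, obtaining $H_\Omega$. Then $|H-H_\Omega|\le C\Lambda P/\Omega$. Every partial derivative of $H_\Omega$ of order $2n$ is bounded by $(\Lambda P/N)\Omega^{2n-1}$.

The Taylor polynomial of $H_\Omega$ of degree $2n-1$ has the same mean under both laws. Its mean absolute remainder is at most

$$\frac{\Lambda P}N\,\Omega^{2n-1}\frac{\mathbb E\|U\|_1^{2n}}{(2n)!}\le\frac{2\Lambda P}{N\Omega}\Big(\frac{eN^2\Omega^2}n\Big)^n.$$

With $N=\lceil n^{1/3}\rceil$ and $\Omega=\sqrt{n/e}/N$, all three errors are $O(\Lambda Pn^{-1/6})$.

**Second bound.** Call a curve *$b$-regular* if its $j$-th derivative has norm at most $b^j$ for $j=1,2,3$. Along $s\mapsto sx$, the first preactivation is $\|W_{-k}x\|$-regular. By the chain rule, coordinatewise application of $\phi$ multiplies $b$ by at most two. Each affine layer multiplies it by at most $B$.

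By (F1), the third derivative of the loss along this line is at most $C(2B)^{3L}\|W_{-k}x\|^3$. The quadratic Taylor polynomial has the same mean under both laws. The fourth-moment bound and Minkowski's inequality give $\mathbb E\|W_{-k}x\|^3\le C\|W_{-k}\|_F^3$. This proves (8). ∎

**Proof of Theorem 3.6(b).** Let $A$ be uniform on $\{a\in\{\pm1\}^{t+1}:\prod_ja_j=1\}$, which has strength $t$. Set $X_j=A_j$ for $j\ge2$. Independently, let $X_1$ equal $A_1$ or $0$ with probability $\frac12$ each. Then $J_1^{\rm loc}\ge\frac12\log2>0.34$.

With $s=\sum_{j\ge2}(1-X_j)/2$, we have

$$A_1=(-1)^s=1+\sum_{i=0}^{t-1}\gamma_i(s-i)_+,$$

where $\gamma_0=-2$ and $\gamma_i=4(-1)^{i-1}$ for $i\ge1$. Softplus is within $\log2$ of ReLU. Hence

$$F=3+\sum_i\frac{\gamma_i}{4t}\,\phi\big(12t(s-i)\big)$$

satisfies $A_1F\ge3-\log2>2$.

To implement $F$ as a logit difference, use one neuron in each of the first $L-2$ layers, with weight norm $b=(6t^2)^{1/(L-2)}$. The first neuron has weights $-b/\sqrt t$ on $X_2,\dots,X_{t+1}$. Large biases make these layers affine to arbitrary accuracy, with output $12t^{3/2}s$ plus a constant.

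The last hidden layer uses $t$ weights equal to $t^{-1/2}$. The output weights $\gamma_i/(4t)$ have squared norm at most one. All unused weights are zero. The penalty is at most $\lambda Lb^2/2\le0.1$, and the loss is at most $\log(1+e^{-2})<0.13$. Thus $J_1^*<J_1^{\rm loc}$. ∎

### A.4 Consequences for RNPCs

**Proof of Theorem 4.1.** The radius forces $K\ge2r+1$. It also forces $V\ne[q]^K$, since otherwise two adjacent nodes would have different classes.

Let $s=\lfloor\log(1/\lambda)/\log C\rfloor$, with $C$ from Theorem 3.4. Every assignment to at most $s$ attributes must occur. Hence $K>s$ and $|V|\ge\max\{2,q^s\}$.

For the construction, take a uniformly random subspace of $\mathbb F_q^K$ of dimension $K/2$, with $K$ even. Its dual is also uniformly distributed. A nonzero vector belongs to each with probability at most $q^{-K/2}$. By the entropy bound, at most $q^{0.47K}$ vectors have weight at most $K/10$.

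For large $K$, some code therefore has both distance and dual distance above $K/10$. Let each codeword be a class. Taking $K$ to be a sufficiently large multiple of $r+\log(1/\lambda)$ gives radius at least $r$, and Theorem 3.3(a) shields every attribute. ∎

**Proof of Theorem 4.2.** For each recognizer, shielding gives $\|W_{-k}\|_F^2\le4\tau/\lambda$. The objective gives $\sum_j\|c_j\|^2\le2(1+\log q)/\lambda$. Thus $\sum_j\|c_j\|\|v_j\|\le\beta$.

Define the local network $f_k^0(x_k)=f_k(x_k,\mathbb EX_{-k})$. By (F3),

$$\mathbb E\sup_{\tilde X}\|f_k(\tilde X)-f_k^0(\tilde X_k)\|\le\beta\big(\ell+\sqrt{1+\sigma^2}\big),\tag{9}$$

and the same bound holds conditionally on $A_k$.

The total variation distance between softmax outputs is at most the Euclidean distance between their logits. It is also subadditive over products. Replacing every $f_k$ by $f_k^0$ therefore costs at most $K$ times the right side of (9).

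Since the circuit is exact and the classes have equal size,

$$\hat\Phi(Y\mid x)=\frac{\mathbb P_\theta(\mathcal N(Y,r)\mid x)}{\sum_y\mathbb P_\theta(\mathcal N(y,r)\mid x)}\ge\mathbb P_\theta\big(\{a:\operatorname{Ham}(a,A)\le r\}\mid x\big).$$

Draw $\hat A_k$ independently from $\operatorname{softmax}f_k^0(X_k)$. An attack changes at most $m$ of these local distributions. For every attack, the mass outside the ball is thus at most $\mathbb P(\operatorname{Ham}(\hat A,A)>r-m\mid X,A)$.

Given $A$, the indicators $\mathbf 1\{\hat A_k\ne A_k\}$ are independent. By (9) with $\ell=0$, their means are at most $\eta+\beta\sqrt{1+\sigma^2}$. Couple them to independent indicators with means at most $\eta$. The coupling fails with probability at most $K\beta\sqrt{1+\sigma^2}$. Hoeffding's inequality bounds the remaining probability by $e^{-2(r-m-\eta K)^2/K}$. Adding the three terms completes the proof. ∎
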